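# Log-Linear Distributed Learning Is Universally Consistent Only If It Miscounts Boundedly Many Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ networked agents that estimate a parameter in a compact set by averaging log-beliefs, so that each past likelihood enters a belief with some exponent. Call a rule *universal* if, like Bayes' rule, it is consistent in probability for a parameter drawn from any prior, in every identifiable Hellinger-continuous model with bounded densities and affinities bounded below. We prove that a rule with bounded, nonnegative, deterministic exponents is universal if and only if the number of observations it uses from each agent diverges and the number of exponents other than $0$ and $1$ stays bounded. How close these exponents are to $1$ is irrelevant.

We apply this to distributed mirror descent with step size $n$, whose exponents approach $1$ geometrically. In one smooth location model satisfying all the assumptions of Nedić, Olshevsky and Uribe, every agent that does not reach exact consensus in finite time converges almost surely to a wrong parameter. For a parameter drawn from the prior, a finite $\log\log$ moment of the observations restores exponential concentration, and no weaker moment does. Finally, no deterministic anonymous linear protocol is universal on both the 4-cycle and the 8-cycle.

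## 1 Introduction

A network of sensors, servers or people often has to estimate a quantity about which each member holds part of the evidence. With all the data in one place, Bayes' rule multiplies the prior by each likelihood exactly once. In a network, one observation reaches an agent along many paths, and exact bookkeeping is hard. Non-Bayesian learning [9] gives it up. In its log-linear form [10, 14, 17], each agent multiplies a geometric average of its neighbors' beliefs by its own likelihood. A consensus process then makes the exponents of the observations approximately equal.

Nedić, Olshevsky and Uribe [13] derived this rule from stochastic mirror descent with unit step size and, building on Birgé [5], analyzed it on compact parameter sets. Their main theorem bounds the belief outside a Hellinger ball of radius $r$, after $k$ rounds, by a multiple of $e^{-kr^2/16}$. It assumes that the prior gives enough mass to small balls.

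Two gaps separate this theorem from centralized inference. Bayes' rule needs no prior mass condition at almost every parameter [6], and its exponent grows with the number $n$ of agents. The obvious attempt to close both gaps is to use step size $n$, so that the exponent of each observation tends to $1$. One could also try the accelerated variants that [13] proposes for future study.

Earlier results suggest that the remaining consensus error is harmless. For two Gaussian hypotheses, it costs a constant factor in the error probability [16]. Wu and Uribe [19] prove consistency of the unit-step rule under Kullback–Leibler support, and asymptotic normality in regular models. Under Kullback–Leibler prior mass conditions, exponents below $1$ even remove the need for entropy bounds [4, 18].

The contributions are the following. We characterize the log-linear rules with bounded nonnegative deterministic exponents that are universal for the models of [13] without a prior mass condition (Theorem 3). For necessity, we construct a location model that defeats any given rule which miscounts unboundedly many observations, however slightly. If the rule undercounts unboundedly many, no choice of priors makes it consistent on a set of positive Lebesgue measure (Theorem 1). For sufficiency, we prove a non-asymptotic concentration bound for a parameter drawn from the prior (Theorem 2). We then show that step size $n$ can fail under *all* the assumptions of [13], and find the sharp moment condition under which it succeeds for a parameter drawn from the prior (Theorem 4). Last, we rule out all deterministic anonymous linear protocols, including those with momentum (Theorem 5). The noise in our examples has very heavy tails. Theorem 4 shows that at step size $n$ it must.

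Several ingredients have precedents. Rare narrow spikes appear in the classical counterexamples to consistency of maximum likelihood [2, 7], and densities that track the data appear in [3]. Lemma 6 rests on Le Cam's bound for the affinity of mixtures [11], as used in [5, 13]. Theorem 5 uses the covering argument for anonymous networks [1, 8].

Section 2 describes the models and Section 3 the learning rules. Section 4 constructs the location models. Section 5 contains the main results, and Section 6 lists open problems.

***Notation:*** Subscripts $k,t$ denote time and superscripts $i,j$ denote agents. We write $\|x\|$ for the distance from $x\in\mathbb R$ to the nearest integer, and $a=e^{\pm\omega}b$ for $e^{-\omega}b\le a\le e^{\omega}b$. Integrals of $1$-periodic functions are over $[0,1]$. We set $\log_+=\max\{\log,0\}$ and $0^0=1$. The constant $C$ may change from line to line.

## 2 Problem Setup

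At each time $t\ge1$, agent $j\in\{1,\dots,n\}$ observes $X_t^j\sim P^j_{\theta^*}$. Given $\theta^*\in\Theta$, all observations are independent. The law $P^j_\theta$ has a density $p^j_\theta(x)$, jointly measurable in $(\theta,x)$, with respect to a $\sigma$-finite measure $\lambda^j$. Let $h^2(P,Q)=1-\int\sqrt{dP\,dQ}$, and let

$$
\mathcal B_r=\Big\{\theta\in\Theta:\ \frac1n\sum_{j=1}^n h^2(P^j_\theta,P^j_{\theta^*})\le r^2\Big\}.
$$

**Definition 1.** A model is *admissible* if:

- $\Theta$ is a compact subset of $\mathbb R^d$;
- $\theta\mapsto(P^1_\theta,\dots,P^n_\theta)$ is one-to-one and Hellinger-continuous;
- $p^j_\theta\le1$, and the affinities $1-h^2(P^j_\theta,P^j_{\theta'})$ are bounded away from zero.

These are the model assumptions of [13, Theorem 2]. That theorem also requires a common prior $\mu_0$ satisfying its Assumption 5, which is equivalent to

$$
r^2\log\mu_0(\mathcal B_r)\to0\qquad\text{as } r\to0. \tag{PM}
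$$

A centralized observer can do without (PM). Doob's theorem [6, 12] states that, for i.i.d. data from a measurable one-to-one model with Euclidean parameter and sample spaces, the posterior converges almost surely to the point mass at $\theta^*$, for prior-almost every $\theta^*$.

Our running example is localization on a line. In the *location model* with noise density $p$,

$$
X^j_t=\theta^*+\xi^j_t,\qquad \theta^*\in\Theta=[0,1],\qquad \xi_t^j\sim p .
$$

A *noise density* will always be even, strictly positive, infinitely differentiable and at most $1$. The model is then admissible, because translation is continuous in $L^2$ and the affinity is a positive continuous function on a compact set. Each agent can solve this problem alone.

**Proposition 1.** *In a location model with the uniform prior, the Bayesian posterior is almost surely consistent at every $\theta^*\in(0,1)$.*

*Proof.* Put $\mathcal L_k(s)=\prod_{t\le k}p(\xi_t-s)$. Apply Doob's theorem with the uniform prior on $[-2,2]$, at a point of consistency in $[-1,1]$. For every $\delta\in(0,1)$ it gives

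$$
\int_{\delta<|s|\le1}\mathcal L_k\Big/\int_{|s|\le\delta}\mathcal L_k\to0\quad\text{almost surely.}
$$

This ratio depends only on the noise. When $\delta<\min\{\theta^*,1-\theta^*\}$, it bounds the posterior mass of $\{|\theta-\theta^*|>\delta\}$ under the uniform prior on $[0,1]$. ∎

The distributed beliefs will instead concentrate on the sets

$$
\mathcal A_\delta=\big\{\theta\in[0,1]:\ \big|\,|\theta-\theta^*|-\tfrac12\big|<\delta\big\}.
$$

## 3 Learning Rules as Weighted Likelihoods

### 3.1 Distributed Mirror Descent

As in [13], the mixing matrix $A=[a_{ij}]$ is doubly stochastic with positive diagonal, and its positive off-diagonal entries are the edges of a connected undirected graph. Distributed mirror descent with step size $\gamma>0$ is the update

$$
d\mu^i_{k+1}(\theta)\propto p^i_\theta(X^i_{k+1})^{\gamma}\prod_{j=1}^n\big(d\mu^j_k(\theta)\big)^{a_{ij}}. \tag{1}
$$

The rule of [13] has $\gamma=1$. By induction, the likelihood of $X^j_t$ enters $\mu^i_k$ with exponent $\gamma[A^{k-t}]_{ij}$. Call agent $i$ *exact* if the $i$-th row of some power of $A$ equals $(1/n,\dots,1/n)$.

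**Lemma 1.** *There are $C$ and $\beta\in(0,1)$ such that $|n[A^t]_{ij}-1|\le C\beta^t$, and $[A^t]_{ij}>0$ for $t\ge n$. If agent $i$ is not exact, there is $\beta_0\in(0,1)$ such that*

$$
\max_j\, n[A^t]_{ij}\ge1+\beta_0^{\,t+1}\qquad\text{for all }t\ge0.
$$

*If $A$ is symmetric, agent $i$ is exact if and only if $a_{ij}=1/n$ for all $j$.*

*Proof.* The first sentence is standard for irreducible chains with positive diagonal. Let $v_t$ be the $i$-th row of $A^t$ minus $(1/n,\dots,1/n)$, so that $v_t=v_0A^t$. For $t\ge n$, the vector $v_t$ lies in the row space of $A^n$, on which $v\mapsto vA$ is invertible. So if $v_t$ never vanishes, its $\ell_1$ norm is bounded below by a positive geometric sequence. Its entries sum to zero, so one of them is at least $1/(2n)$ times that norm. For symmetric $A$, the equality $v_0A^t=0$ implies $v_0A=0$. ∎

### 3.2 General Log-Linear Rules

We follow one agent and index the observations available by time $k$ as $o=(t,j)$, $t\le k$. A *log-linear rule* is a deterministic array of weights $w_o=w_o(k)$, with beliefs

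$$
d\mu_k(\theta)\propto\prod_{o=(t,j)}p^j_\theta(X^j_t)^{w_o}\,d\mu_0(\theta). \tag{2}
$$

This form covers time-varying graphs, varying step sizes and linear updates with memory. Let $N_k^-$ be the number of weights in $(0,1)$ at time $k$, and $N_k^+$ the number in $(1,\infty)$. These observations are *undercounted* and *overcounted*, respectively. Let $L_k=\min_j\#\{t:w_{(t,j)}\ne0\}$.

**Definition 2.** A rule is *universal* if, for every admissible model, every prior $\mu_0$ and every $r>0$, we have $\mu_k(\mathcal B_r)\to1$ in probability when $\theta^*\sim\mu_0$. An undefined belief counts as a failure.

**Lemma 2.** *A universal rule has $L_k\to\infty$, and its weights are nonnegative for all large $k$.*

*Proof.* Take two equally likely hypotheses. Suppose that, infinitely often, at most $L$ observations of agent $j$ are used. Let this agent observe Bernoulli variables with mean $1/3$ or $2/3$, and let the other agents be uninformative. Under either hypothesis, all the used observations of agent $j$ equal $1$ with probability at least $3^{-L}$. The error probability therefore does not vanish.

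Now let all agents observe Bernoulli variables with mean $0$ or $1/2$. An observation with negative weight equals $1$ with probability $1/4$, and (2) is then undefined. ∎

Weights are nonnegative from now on, except in Theorem 5.

## 4 Location Models That Detect Miscounting

The noise will be a mixture in which each non-Gaussian component has a typical part and a very rare part. One part is flat and the other is a comb of narrow peaks. With weight $1$, both shapes have integrals of order one, so the rare part is negligible. A weight below $1$ strongly favors the flat shape, and a weight above $1$ strongly favors the comb. A miscounted observation is therefore attributed to the rare part. We make that part far less rare when the parameter is off by $1/2$.

### 4.1 The Noise Density

Choose positive probabilities $(u_m)_{m\ge0}$ with $u_0\ge1/2$, and integers $(b_m)_{m\ge1}$. Set $g_m=2^{b_m^2}$, $q_1=2$ and $q_{m+1}=q_mg_m^2$. We require

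$$
b_m\ge\max\{q_m^{10},\,1/u_m\}. \tag{3}
$$

Since $q_m$ depends only on $b_1,\dots,b_{m-1}$, the $b_m$ can be chosen recursively and as large as we wish. Note that $b_m\ge q_m\ge 2^m$ and $\log q_{m+1}\le2b_m^2$.

The comb is $K_m(y)=g_m\exp(-g_m^2\sin^2\pi y)$. From $2\|y\|\le|\sin\pi y|\le\pi\|y\|$ we get, for $w>0$,

$$
\tfrac12e^{-w}g_m^{w-1}\le\int K_m^w\le w^{-1/2}g_m^{w-1}. \tag{4}
$$

The lower bound comes from $\|y\|\le1/(\pi g_m)$, and the upper bound from a Gaussian integral. In particular $1/6\le\int K_m\le1$.

The construction has two types. In *type $-$* we put $(T_m,H_m)=(K_m,1)$, and in *type $+$* we put $(T_m,H_m)=(1,K_m)$. Define

$$
F_m(y,c)=T_m(y)+e^{-b_mc}H_m(y)\quad(1\le c\le2),\qquad c(x)=1+\cos^2\pi x,
$$

$$
f_m(x)=e^{-m\sin^2\pi x}\,F_m\big(q_mx,c(x)\big),\qquad Z_m=\int f_m .
$$

The function $F_m$ decreases in $c$, and

$$
e^{-2b_m}\le F_m\le2g_m,\qquad|\partial_y\log F_m|\le\pi g_m^2. \tag{5}
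$$

Put $R_m=q_{m+1}$. Let $\phi_m$ be the indicator of $\{R_m\le|x|\le2R_m\}$ convolved with a fixed smooth even probability density supported in $[-1,1]$. The $\phi_m$ have disjoint supports, and $\sum_{z\in\mathbb Z}\phi_m(x+z)=2R_m$. With $p_0$ the standard Gaussian density, define

$$
p_m=\frac{\phi_mf_m}{2R_mZ_m}\quad(m\ge1),\qquad p=\sum_{m\ge0}u_mp_m .
$$

We generate the noise by drawing a *label* $M\sim(u_m)$ and then $\xi\sim p_M$. Given $M=m\ge1$, the variable $\xi$ modulo $1$ has density $f_m/Z_m$. We call $\xi$ *interior* if $R_m+2\le|\xi|\le2R_m-2$.

We use one elementary fact repeatedly. If $q$ is a positive integer, $\log a$ is $\omega q$-Lipschitz, and $b\ge0$ has period $1/q$, then

$$
\int ab=e^{\pm\omega}\int a\int b. \tag{6}
$$

Indeed, on each interval of length $1/q$, the function $a$ is within a factor $e^\omega$ of its mean.

**Lemma 3.** *The function $p$ is a noise density. Given $M=m\ge1$:*

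*(a) $\xi$ fails to be interior with probability at most $6/R_m$, and $\|\xi\|>\delta$ with probability at most $1200\sqrt m\,e^{-4m\delta^2}$.*

*(b) If $\xi$ is interior and $|s|\le1$, then $p(\xi-s)$ lies between $u_mf_m(\xi-s)/(2R_mZ_m)$ and twice this quantity.*

*Proof.* We have $Z_m\le\int T_m+\int H_m\le2$. By (6),

$$
Z_m\ge e^{-\pi}\int T_m\int e^{-m\sin^2\pi x}dx\ge\frac{e^{-\pi}}6\cdot\frac2{e\pi\sqrt m}\ge\frac1{600\sqrt m}.
$$

Hence $p_m\le600/g_m\le1$. The sum defining $p$ is locally finite, so $p$ is a noise density.

The non-interior part of the support of $p_m$ is covered by $12$ unit intervals, each of mass at most $1/(2R_m)$. The integral of $f_m$ over $\{\|x\|>\delta\}$ is at most $2e^{-4m\delta^2}$. This proves (a).

In (b), $\phi_m(\xi-s)=1$ and the other windows vanish at $\xi-s$. Both $u_m$ and $f_m$ are at least $1/g_m$. Therefore $u_mp_m(\xi-s)\ge1/(4R_m^2)\ge e^{-R_m^2/2}\ge p_0(\xi-s)$. ∎

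In type $+$ the combs carry so little mass that Hellinger balls stay large.

**Lemma 4.** *In type $+$, suppose $\mathbb P(M>x)=O(x^{-1/10})$. Then the uniform prior satisfies $\mu_0(\mathcal B_r)\ge\exp(-C\log^2(1/r))$ for all small $r$ and all $\theta^*$. In particular, (PM) holds.*

*Proof.* Split $p_m$ into the two terms coming from $T_m$ and $H_m$. The function $\phi_m'$ is uniformly bounded and supported on eight unit intervals. Bounding the logarithmic derivatives of the periodic factors shows that the derivatives of the two terms have $L^1$ norms at most $Cm$ and $Cq_{m+1}$, respectively. The second term has mass at most $600\sqrt m\,e^{-b_m}\le e^{-b_m/2}$. For every $l\ge1$ and $|s|\le1$, it follows that

$$
h^2(P_\theta,P_{\theta+s})\le\int_{\mathbb R}|p(x)-p(x-s)|\,dx\le C\Big(\mathbb E\min\{1,M|s|\}+q_{l+1}|s|+e^{-b_{l+1}/2}\Big).
$$

Splitting at $M=|s|^{-1/2}$ bounds the expectation by $C|s|^{1/20}$. Take the largest $l$ with $b_l\le6\log(1/r)$. For $|s|\le r^{60}/q_{l+1}$, the right side is at most $Cr^3$, which is below $r^2$ for small $r$. Finally, $\log q_{l+1}\le72\log^2(1/r)$. ∎

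### 4.2 The Effect of One Miscounted Observation

Fix a time $k$, an integer $l\ge1$ and $\delta\in(0,1/8]$. Put $B=b_{l+1}^{1/5}$, so that $B\ge R_l^2$ by (3). Suppose that the total weight $\sum_ow_o$ is at most $B$.

An observation is *high* if its label exceeds $l$. A weight $w$ is *effective* if $1/B\le w\le1-1/B$ in type $-$, and if $w\ge1+1/B$ in type $+$. Let $\mathcal E$ be the following event, which depends only on the labels and the noise.

- **(E1)** Every observation that is not high has $|\xi_o|\le B$.
- **(E2)** The high observations are interior, satisfy $\|\xi_o\|\le\delta$, and have distinct labels, all at most $B$.
- **(E3)** Some high observation has an effective weight.

Condition (E1) is automatic for labels $1,\dots,l$.

On $\mathcal E$, for $|s|\le1$, an observation that is not high satisfies $e^{-B^2}\le p(\xi_o-s)\le1$, because $p\ge p_0/2$. We apply Lemma 3(b) to the high observations and use $e^{-B}\le e^{-M_o\sin^2\pi x}\le1$. The weighted likelihood at $\theta^*+s$ becomes

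$$
\prod_op(\xi_o-s)^{w_o}=C_0\,e^{\pm2B^3}\prod_{o\text{ high}}F_{M_o}\big(q_{M_o}(\xi_o-s),\,c(\xi_o-s)\big)^{w_o}, \tag{7}
$$

where $C_0$ does not depend on $s$. Let $\Lambda(s,c)$ be the last product with every $c(\xi_o-s)$ replaced by the constant $c$. It decreases in $c$ and has period $1/q_{l+1}$ in $s$.

Let $o_*$ be the first observation satisfying (E3), with label $m$ and weight $w$. Since $b_m\ge B^5$, we have $wb_m\ge B^4$ and $|w-1|\log g_m\ge B^4b_m\log2$. Together with $1/B\le w\le B$, inequality (4) gives $\int T_m^w\le e^{-2wb_m}\int H_m^w$ in both types. Using $(x+y)^w\le2^w(x^w+y^w)$, we obtain, for $1\le c\le 2$,

$$
e^{-wb_mc}\int H_m^w\le\int F_m(y,c)^w\,dy\le2^{w+1}e^{-wb_mc}\int H_m^w. \tag{8}
$$

**Lemma 5.** *Suppose that $\sum_ow_o\le B$, that $q_{l+1}\ge1/\delta$, and that the prior is uniform. On $\mathcal E$, for every $\theta^*\in[0,1]$,*

$$
\mu_k(\mathcal A_{4\delta}^c)\le\delta^{-1}\exp(5B^3-\kappa B^4),\qquad\text{where }\kappa=\sin^2(3\pi\delta)-\sin^2(2\pi\delta)>0 .
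$$

*Proof.* Write $s=\theta-\theta^*$. By (E2), every high observation has $c(\xi_o-s)\ge c_+:=1+\sin^2(3\pi\delta)$ when $\theta\notin\mathcal A_{4\delta}$. It has $c(\xi_o-s)\le c_-:=1+\sin^2(2\pi\delta)$ when $\theta\in\mathcal A_\delta$.

Modulo $1$, the set $\mathcal A_\delta$ is an arc of length $2\delta$, so it contains full periods of $\Lambda$ of total length at least $\delta$. By (7),

$$
\frac{\mu_k(\mathcal A_{4\delta}^c)}{\mu_k(\mathcal A_\delta)}\le\frac{e^{4B^3}}{\delta}\cdot\frac{\int\Lambda(s,c_+)\,ds}{\int\Lambda(s,c_-)\,ds}.
$$

Factor $\Lambda=\Lambda_<\Lambda_*\Lambda_>$ according to whether the label is below, equal to or above $m$. By (5), the logarithm of a factor with label $m'$ and weight $w'$ is $\pi w'q_{m'+1}$-Lipschitz in $s$. Moreover, $\Lambda_*\Lambda_>$ has period $1/q_m$ and $\Lambda_>$ has period $1/q_{m+1}$. Two applications of (6) give

$$
\int\Lambda=e^{\pm\pi B}\int\Lambda_<\int\Lambda_*\int\Lambda_> .
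$$

The first and third integrals on the right decrease in $c$, and (8) controls the second. The ratio of integrals above is thus at most $e^{2\pi B}2^{B+1}e^{-\kappa B^4}$. ∎

## 5 Belief Concentration and Its Limits

We first prove a negative and a positive result for general weights. We then combine them and apply them to networks.

### 5.1 Concentration at a Wrong Parameter

**Theorem 1.** *Fix a sign $\pm$ and a log-linear rule with nonnegative weights such that $N^\pm_k\to\infty$ along an infinite set $\mathcal K$ of times. There is a location model with the following properties.*

*(a) Under the uniform prior, for every $\theta^*\in[0,1]$ and $\delta>0$, we have $\mu_k(\mathcal A_\delta)\to1$ in probability along $\mathcal K$. If $N_k^\pm/\log k\to\infty$, the model can be chosen so that the convergence holds almost surely along all times.*

*(b) For the sign $-$, replace $\mu_0$ in (2) by any deterministic sequence of priors $\nu_k$ on $[0,1]$. The set of $\theta^*$ at which $\mu_k$ is consistent in probability has Lebesgue measure zero.*

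*Proof.* Use the type given by the sign. Choose $\tau_k$ strictly decreasing to zero, with $\tau_1=1/2$ and $\tau_kN_k^\pm\to\infty$ along $\mathcal K$. If $N_k^\pm/\log k\to\infty$, arrange that $\tau_kN^\pm_k\ge2\log k$ for large $k$. Put $l_1=0$, $l_{k+1}=l_k+k^4$, $u_0=1/2$, and

$$
u_m=(\tau_k-\tau_{k+1})/k^4\qquad\text{for } l_k<m\le l_{k+1}.
$$

Then $\mathbb P(M>l_k)=\tau_k$, and $u_m\le k^{-4}$ for all $m>l_k$.

Now choose the $b_m$ to satisfy (3), with $B_k=b_{l_k+1}^{1/5}$ so large that:

- $B_k\ge k$ and $\mathbb P(M>B_k)\le k^{-3}$;
- the total weight at time $k$ is at most $B_k$;
- all the $N_k^\pm$ weights of the chosen sign are effective.

Let $\mathcal E_k$ be the event $\mathcal E$ at time $k$ with $l=l_k$. High labels are at least $k$, so Lemma 3 and a union bound give

$$
\mathbb P(\mathcal E_k^c)\le nk\Big(2e^{-k^2/2}+6\cdot2^{-k}+\sup_{m\ge k}1200\sqrt m\,e^{-4m\delta^2}+k^{-3}\Big)+\frac{(nk)^2}{k^4}+e^{-\tau_kN_k^\pm}. \tag{9}
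$$

All terms but the last are summable for each fixed $\delta$. Lemma 5 and the Borel–Cantelli lemma prove (a).

For (b), let $E$ be the set of points of consistency. It is Borel, being the set where $\mathbb E\int|\theta-\theta^*|\,d\mu_k\to0$. Suppose it has positive measure. Choose distinct density points $z_1,z_2\in(0,1)$ and set $\delta=\|z_1-z_2\|/8$. Let $I_1\ni z_1$ and $I_2\ni z_2$ be cells of the grid $q_{m_0}^{-1}\mathbb Z$. Take $m_0$ so large that the cells have length at most $\delta$ and $E$ fills more than three quarters of each.

Let $\theta_1$ be uniform on $I_1$ and independent of the labels and noise, and let $\theta_2$ be its translate in $I_2$. Run the rule twice with the same noise, once with $\theta^*=\theta_1$ and once with $\theta^*=\theta_2$. Let $\mathcal S_k$ be the event that, for both $a=1$ and $a=2$, run $a$ gives belief at least $1/2$ to $I_a$. Then

$$
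\liminf_k\mathbb P(\mathcal S_k)\ge\mathbb P(\theta_1\in E,\ \theta_2\in E)>1/2.
$$

In particular $\nu_k(I_1)$ and $\nu_k(I_2)$ are positive for large $k$. We show that $\mathbb P(\mathcal S_k\cap\mathcal E_k)\to0$, which contradicts (9) along $\mathcal K$.

Work on $\mathcal E_k$ with $l_k\ge m_0$, write $B=B_k$, and define

$$
V_a(c)=\int_{I_a}\Lambda(\theta-\theta_1,c)\,d\nu_k(\theta).
$$

By periodicity, replacing $\theta_1$ by $\theta_2$ does not change $V_a$. In either run, each high observation has $c(X_o-\theta)\ge c_+:=1+\cos^2(2\pi\delta)$ on the true cell, and $c(X_o-\theta)\le c_-:=1+\cos^2(5\pi\delta)$ on the other cell. By (7), the event $\mathcal S_k$ implies

$$
V_1(c_+)\ge e^{-4B^3}V_2(c_-)\qquad\text{and}\qquad V_2(c_+)\ge e^{-4B^3}V_1(c_-).
$$

Multiplying these shows that

$$
V_a(c_+)/V_a(c_-)\ge e^{-4B^3}\qquad\text{for some }a. \tag{10}
$$

Condition on the labels and noise, which fixes $o_*$, $m$ and $w<1$. Put $J=\lfloor q_{m+1}\theta_1\rfloor\bmod g_m^2$ and $\bar\theta=\theta_1-J/q_{m+1}$. The digit $J$ is uniform and independent of $\bar\theta$. Replacing $\theta_1$ by $\bar\theta$ leaves $\Lambda_>$ unchanged and changes $\Lambda_<$ by a factor $e^{\pm\pi B}$. Set

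$$
U_a=\int_{I_a}(\Lambda_<\Lambda_>)(\theta-\bar\theta,c_+)\,d\nu_k(\theta).
$$

Since $H_m=1$, we have $\Lambda_*(\cdot,c_-)\ge e^{-wb_mc_-}$ pointwise. Monotonicity in $c$ then gives $V_a(c_-)\ge e^{-\pi B}e^{-wb_mc_-}U_a$.

As $J$ varies, $q_m\theta_1$ runs over a full grid of spacing $g_m^{-2}$ modulo $1$. By (5) and (8), for each $\theta$ the average of $\Lambda_*(\theta-\theta_1,c_+)$ over $J$ is at most $4e^{\pi}e^{-wb_mc_+}$. Hence $\mathbb E_JV_a(c_+)\le4e^{\pi+\pi B}e^{-wb_mc_+}U_a$, and

$$
\mathbb E_J\big[V_a(c_+)/V_a(c_-)\big]\le\exp\big(CB-(c_+-c_-)B^4\big).
$$

By Markov's inequality, the conditional probability of (10) tends to zero uniformly on $\mathcal E_k$. ∎

For $n\ge2$, the rule of [13] has $N_k^-\ge k-1$, so both parts apply to it. Part (b) also covers unequal initial beliefs, whose geometric average is a deterministic prior depending on $k$.

### 5.2 A Concentration Bound Without Prior Mass

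In this subsection the model is admissible and $\theta^*\sim\mu_0$. Fix strictly positive probability densities $\psi^j$ with respect to $\lambda^j$. For $o=(t,j)$ and a set $S$ of observations, put

$$
\ell_o(\theta)=\frac{p^j_\theta(X_o)}{\psi^j(X_o)},\qquad z_o=\log_+\frac1{\psi^j(X_o)},\qquad G_S=\int\prod_{o\in S}\ell_o\,d\mu_0 .
$$

Then $\ell_o\le e^{z_o}$, and $G_S$ is the marginal density of $(X_o)_{o\in S}$ with respect to the product $Q$ of the probability measures $\psi^j\lambda^j$. Let $\Pi_S$ be the posterior given these observations. Let $L(S)$ be the least number of them that any one agent contributes.

Partition $\Theta$ into measurable cells $\Theta_a$ with centers $\theta_a$, such that $\max_jh(P^j_\theta,P^j_{\theta_a})\le\varepsilon$ on $\Theta_a$. By compactness, a finite number $\mathcal N_\varepsilon$ of cells suffices.

**Lemma 6.** *For $0<\varepsilon<r/4$, we have $\mathbb E\,\Pi_S(\mathcal B_r^c)\le\mathcal N_\varepsilon\exp\big(-nL(S)(r-4\varepsilon)^2\big)$.*

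*Proof.* Let $G_a$ be the contribution of $\Theta_a$ to $G_S$. Call $(a,b)$ *far* if the two cells contain points at distance more than $r$ in the metric defining $\mathcal B_r$. The expectation is at most

$$
\sum_{(a,b)\text{ far}}\int\frac{G_aG_b}{G_S}\,dQ\le\sum_{(a,b)\text{ far}}\int\sqrt{G_aG_b}\,dQ .
$$

Put $h_j=h(P^j_{\theta_a},P^j_{\theta_b})$. Hellinger balls are convex. So a mixture of the $P^j_\theta$ over $\Theta_a$ and a mixture over $\Theta_b$ have affinity at most $\exp(-(h_j-2\varepsilon)_+^2)$.

Under the law proportional to $G_a\,dQ$, one observation given the others follows such a mixture, and likewise for $G_b$. Integrating out one observation at a time gives

$$
\int\sqrt{G_aG_b}\,dQ\le\sqrt{\mu_0(\Theta_a)\mu_0(\Theta_b)}\,\exp\Big(-L(S)\sum_j(h_j-2\varepsilon)_+^2\Big).
$$

For a far pair, $(n^{-1}\sum_jh_j^2)^{1/2}\ge r-2\varepsilon$. By Minkowski's inequality, the sum in the exponent is at least $n(r-4\varepsilon)^2$. Finally, $\big(\sum_a\sqrt{\mu_0(\Theta_a)}\big)^2\le\mathcal N_\varepsilon$. ∎

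Let $S_k=\{o:w_o>0\}$. We measure the miscounting by

$$
\Delta_k=\sum_{o\in S_k}|w_o-1|,\qquad D_k=\sum_{o\in S_k}|w_o-1|\,z_o .
$$

**Theorem 2.** *Consider an admissible model, nonnegative weights and $\theta^*\sim\mu_0$. For each $k$, $0<\varepsilon<r/4$ and $\sigma\in(0,1)$, with probability at least $1-\sigma$,*

$$
\log\mu_k(\mathcal B_r^c)\le-n(L_k-\Delta_k)(r-4\varepsilon)^2+\log\mathcal N_\varepsilon+D_k+\frac{3\Delta_k}\sigma+2\log\frac3\sigma .
$$

*Proof.* Sums and products over $o$ range over $S_k$. The belief is proportional to $\prod_o\ell_o^{w_o}\,d\mu_0$. Jensen's inequality under $\Pi_{S_k}$ bounds its normalizing constant:

$$
\log\int\prod_o\ell_o^{w_o}\,d\mu_0\ge\log G_{S_k}-\sum_o(1-w_o)_+z_o-Y_1, \tag{11}
$$

where $Y_1=\sum_o(w_o-1)_+\int\log_+(1/\ell_o)\,d\Pi_{S_k}$. By the tower property, each of these integrals has mean $\mathbb E\log_+(1/\ell_o(\theta^*))\le\mathbb E[1/\ell_o(\theta^*)]\le1$. Hence $\mathbb EY_1\le\Delta_k$.

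For the numerator, let $S\subseteq S_k$ contain each $o$ independently with probability $\min\{w_o,1\}$, and write $\mathbb E_S$ for the average over $S$. The bound $\ell_o\le e^{z_o}$ and Hölder's inequality over the finitely many sets $S$ give

$$
\log\int_{\mathcal B_r^c}\prod_o\ell_o^{w_o}\,d\mu_0\le\sum_o(w_o-1)_+z_o+\mathbb E_S\big[\log G_S+\log\Pi_S(\mathcal B_r^c)\big]. \tag{12}
$$

Let $\rho(S)$ be the bound of Lemma 6. Put $Y_2=\mathbb E_S[G_S/G_{S_k}]$ and $Y_3=\mathbb E_S[\Pi_S(\mathcal B_r^c)/\rho(S)]$. Both have mean at most $1$, the first because $\mathbb E[G_S/G_{S_k}]\le\int G_S\,dQ=1$. Subtracting (11) from (12) and applying Jensen's inequality in $S$, we get

$$
\log\mu_k(\mathcal B_r^c)\le\mathbb E_S\log\rho(S)+D_k+Y_1+\log Y_2+\log Y_3 .
$$

Moreover, $\mathbb E_SL(S)\ge L_k-\mathbb E_S|S_k\setminus S|\ge L_k-\Delta_k$. Apply Markov's inequality at level $\sigma/3$ to each of $Y_1,Y_2,Y_3$. ∎

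### 5.3 The Universal Rules

**Theorem 3.** *A log-linear rule with uniformly bounded nonnegative weights is universal if and only if*

$$
L_k\to\infty\qquad\text{and}\qquad\sup_k\,(N_k^-+N_k^+)<\infty .
$$

*Necessity holds without the bound on the weights.*

*Proof.* Lemma 2 gives the first condition. If the second fails, Theorem 1(a) applies with one of the signs. In that model, continuity and injectivity give an $r>0$ such that $\mathcal B_r\cap\mathcal A_{1/4}=\emptyset$ for all $\theta^*$. So the rule is not universal.

Conversely, under the two conditions $\Delta_k$ is bounded. The sum $D_k$ has boundedly many nonzero terms, with bounded coefficients, and each $z_o$ has one of $n$ fixed laws. So $D_k$ is bounded in probability, and Theorem 2 applies. ∎

**Corollary 1.** *The rule (1) is universal for agent $i$ if and only if $\gamma=n$ and agent $i$ is exact. For symmetric $A$, this requires $a_{ij}=1/n$ for every $j$.*

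*Proof.* The weights $\gamma[A^t]_{ij}$ are positive for $t\ge n$ and tend to $\gamma/n$. By Theorem 3, universality means that they equal $1$ for all large $t$. The symmetric case follows from Lemma 1. ∎

### 5.4 A Sharp Moment Condition for Step Size $n$

**Theorem 4.** *Consider the rule (1) with $\gamma=n$ and a common prior.*

*(a) Let the model be admissible, with Lebesgue densities on Euclidean spaces, and let $\theta^*\sim\mu_0$. Suppose that $\mathbb E\log\log(e+|X^j_1|)<\infty$ for all $j$. Then for every agent $i$ and all $0<r'<r$,*

$$
\mathbb P\big(\mu^i_k(\mathcal B_r^c)\le e^{-nk\,r'^2}\big)\to1 .
$$

*(b) There is a single location model, with uniform prior satisfying (PM) at every $\theta^*$, with the following property. On every network, for every agent $i$ that is not exact, every $\theta^*$ and every $\delta>0$,*

$$
\mu_k^i(\mathcal A_\delta)\to1\quad\text{almost surely.}
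$$

*(c) Let $\Psi:[0,\infty)\to[0,\infty)$ be nondecreasing with $\Psi(x)/x\to0$ as $x\to\infty$. There is a location model, with uniform prior satisfying (PM) at every $\theta^*$, such that $\mathbb E\,\Psi(\log\log(e+|\xi|))<\infty$ and, with the same quantifiers as in (b),*

$$
\limsup_k\,\mathbb P\big(\mu_k^i(\mathcal A_\delta)\ge1/2\big)\ge e^{-2n}.
$$

*Proof.* (a) On $\mathbb R^{d_j}$ take $\psi^j(x)\propto(1+|x|)^{-d_j-1}$, so that $\mathbb E\log_+z_o<\infty$. By Lemma 1, $\Delta_k$ is bounded, $L_k\ge k-n$, and $D_k\le C\sum_{t,j}\beta^{k-t}z_{(t,j)}$. The probability that $z_{(t,j)}>x\beta^{-(k-t)/2}$ for some $(t,j)$ is at most

$$
\sum_j\sum_{a\ge0}\mathbb P\Big(\log z_{(1,j)}>\log x+\frac a2\log\frac1\beta\Big).
$$

This bound does not depend on $k$ and tends to zero as $x\to\infty$. So $D_k$ is bounded in probability. Apply Theorem 2 with $r-4\varepsilon>r'$.

(b) Use the type $+$ construction in the proof of Theorem 1, with $\tau_k=k^{-1/2}/2$. In place of the requirements on $B_k$ that refer to the weights, require $B_k\ge e^{k^2}$. The resulting model does not depend on the network.

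For a fixed network and large $k$, the total weight $nk$ is at most $B_k$. By Lemma 1, at least $k$ weights are at least $1+\beta_0^k$, and these are effective for large $k$. So (9) holds with last term $e^{-\sqrt k/2}$, and Lemma 5 gives almost sure convergence. Since $l_k\le k^5$, we have $\mathbb P(M>x)=O(x^{-1/10})$, and Lemma 4 gives (PM).

(c) Use type $+$ with $u_m=1/k_m$ and $b_m=2^{mk_m}$ for $m\ge1$, and give the remaining mass to $u_0$. Choose integers $k_1\ge4$ and $k_m\ge2k_{m-1}$ recursively, so large that (3) holds and $\Psi(3mk_m)\le2^{-m}k_m$. When $M=m\ge1$,

$$
\log\log(e+|\xi|)\le\log(3b_m^2)\le3mk_m .
$$

So the stated moment is finite. Lemma 4 gives (PM).

At time $k=k_m$, take $l=m-1$, so that $B=2^{mk/5}$. For large $m$, the total weight is at most $B$ and at least $k$ weights are effective. Consider the event that exactly one observation is high, that its label is $m$, and that its weight is effective. Since $\mathbb P(M\ge m)\le2/k$, this event has probability at least

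$$
k\cdot k^{-1}(1-2/k)^{nk}\to e^{-2n}.
$$

Given this event, (E1) and (E2) hold with probability tending to one, by Lemma 3(a) and the Gaussian tail bound. Lemma 5 completes the proof. ∎

The model in (b) satisfies every hypothesis of [13, Theorem 2], so that theorem does not extend to step size $n$. By Proposition 1, each agent would learn any $\theta^*\in(0,1)$ in this model by applying Bayes' rule to its own data.

### 5.5 Agents That Do Not Know the Network

A *deterministic anonymous linear protocol* on cycles works as follows. Each agent stores finitely many functions of $\theta$, initially zero. In each round it replaces them by linear combinations of its own functions, the sums of its two neighbors' corresponding functions, and its new log-likelihood. Its belief is the prior times the exponential of its first function, normalized. The coefficients and the number of functions may depend on the round, but not on the agent or the length of the cycle.

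This class contains (1) with the lazy Metropolis weights of [13] and any fixed sequence of step sizes. It also contains the momentum rule of [14] with a common upper bound on $n$.

**Theorem 5.** *No deterministic anonymous linear protocol is universal on both the 4-cycle and the 8-cycle.*

*Proof.* Number the agents by residues, and let $W_4,W_8$ be the adjacency matrices. By induction, agent $0$ at time $k$ gives $X_t^j$ the weight $[\pi_{k,t}(W_n)]_{0j}$, where the polynomial $\pi_{k,t}$ is the same for both cycles.

A walk from $0$ to $2$ on the 4-cycle lifts uniquely to a walk from $0$ to either $2$ or $6$ on the 8-cycle. By reflection symmetry,

$$
[\pi_{k,t}(W_4)]_{02}=2\,[\pi_{k,t}(W_8)]_{02}.
$$

Suppose the protocol is universal on both cycles. By Lemma 2, its weights are eventually nonnegative, and the number of $t$ for which these two entries are nonzero tends to infinity. For each such $t$, at least one of the entries lies outside $\{0,1\}$. So $N_k^-+N_k^+$ is unbounded on one of the cycles, contradicting Theorem 3. ∎

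Randomization removes this obstruction. Following [15], let agent $i$ choose $j$ with probability $a_{ij}$, independently of everything else, and apply Bayes' rule to the belief of $j$. The weights then lie in $\{0,1\}$, and their means are the weights $[A^{k-t}]_{ij}$ of [13]. Read backward in time, the agents whose observations are used form a Markov chain with matrix $A$. Hence $L_k/k\to1/n$ in probability.

Conditionally on the choices, Theorem 2 applies with $\Delta_k=D_k=0$. So in every admissible model, for $\theta^*\sim\mu_0$ and $0<r'<r$, we get $\mu_k^i(\mathcal B_r^c)\le e^{-kr'^2}$ with probability tending to one.

## 6 Conclusions

Among log-linear rules with bounded nonnegative deterministic weights, universal consistency depends on how many observations are miscounted and not on the size of the errors. Consequently, for a symmetric mixing matrix, no constant step size frees the theorem of [13] from its prior mass condition, unless the agent averages uniformly over the whole network. For agents that do not reach exact consensus, step size $n$ can fail even under that condition. For a parameter drawn from the prior, it succeeds under a $\log\log$ moment, and this moment is sharp.

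Three questions remain open. Theorem 1(b) concerns undercounting only, and we do not know whether a suitable prior can always compensate for overcounting. Theorem 3 concerns convergence in probability, and the almost sure characterization may differ. Finally, Theorem 5 does not cover nonlinear pooling, so arithmetic averaging of beliefs may yet be universal.
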